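\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\prob}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ahp}{A^{(\mathrm{hp},\beta)}}
\DeclareMathOperator{\tr}{tr}

\title{The hitting probability metric of a finite irreducible\\
Markov chain embeds isometrically in $\ell_1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boyd, Fraiman, Marzuola, Mucha, Osting, and Weare used hitting probabilities to
define distances $d^\beta$ on the states of a finite irreducible Markov chain,
and proved that they are metrics for $1/2<\beta\le1$ and pseudo-metrics for
$\beta=1/2$. With no further assumption on the chain, we show that $d^\beta$
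embeds isometrically in $\ell_1$ for every $\beta\ge1/2$. The embedding is
explicit, and a version with at most $\binom n2$ coordinates, for $n$ states,
can be computed with polynomially many exact real operations. We also show that
$e^{d^\beta}$ is the hyperbolic cosine of a distance in real hyperbolic space
and satisfies Ptolemy's inequality, which gives the optimal Gromov
hyperbolicity constant. For $\beta=1/2$, every set of diameter less than
$\log(4/3)$ is cyclically ordered by the chain, and on it the distance $d$
agrees with a circular decomposable pseudo-metric up to $O(d^2)$, uniformly in
$n$. The threshold for this ordering and the exponent $2$ are optimal. For
fixed $n$, it follows that the small-scale limits of $d^{1/2}$ are exactly the
circular decomposable pseudo-metrics. The large-scale limits are exactly the
tree pseudo-metrics.
\end{abstract}

\section{Introduction}

\subsection{Motivation}
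How a distance on a graph can be used depends on the spaces in which it embeds.
A Euclidean representation supplies coordinates and positive semidefinite
kernels. An embedding in $\ell_1$ writes the distance as a mixture of cuts,
which is the form needed for partitioning and hashing
\cite{DezaLaurent,Charikar}. The triangle inequality alone guarantees neither.

For directed graphs and Markov chains, Boyd, Fraiman, Marzuola, Mucha, Osting,
and Weare \cite{BFMMOW} built a family of distances $d^\beta$ from the
probability that an excursion from one state visits another. Their main theorem
says that $d^\beta$ is a metric for $1/2<\beta\le1$, and that $d^{1/2}$ is a
pseudo-metric which becomes a metric on a quotient chain. They also found that
states at $d^{1/2}$-distance zero are visited in a fixed cyclic order.

Here we replace the conclusion ``metric'' by ``$\ell_1$ metric,'' for the same
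chains and with no distortion. We then show that these $\ell_1$ metrics are of a
special kind. They obey a sharp four-point inequality, so they resemble trees at
large distances, and the cyclic structure at distance zero persists up to an
absolute threshold.

\subsection{Our contributions}
Throughout, $(X_t)_{t\ge0}$ is a Markov chain on $V=\{1,\dots,n\}$, $n\ge2$,
with irreducible transition matrix $P$ and invariant probability vector $\phi$.
It need not be reversible or aperiodic. Put
$\tau_S=\inf\{t\ge1:X_t\in S\}$ and $\tau_i=\tau_{\{i\}}$. For $i\ne j$, the
definitions of \cite{BFMMOW} are
\[
 Q_{ij}=\prob_i[\tau_j<\tau_i],\qquad
 \Ahp_{ij}=\phi_i^\beta\phi_j^{\beta-1}Q_{ij},\qquad
 d^\beta(i,j)=-\log\Ahp_{ij},
\]
with $\Ahp_{ii}=1$ and $d^\beta(i,i)=0$. We abbreviate $d=d^{1/2}$. The identity
$\phi_iQ_{ij}=\phi_jQ_{ji}$ (see \cite{BFMMOW}, or Lemma~\ref{l:green} below)
gives, for $i\ne j$,
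\begin{equation}\label{e:d}
 d(i,j)=-\tfrac12\log(Q_{ij}Q_{ji}),\qquad
 d^\beta(i,j)=d(i,j)+\bigl(\beta-\tfrac12\bigr)\log\frac1{\phi_i\phi_j}.
\end{equation}

The \emph{cut pseudo-metric} of $S\subseteq V$ is
$\delta_S(i,j)=|1_S(i)-1_S(j)|$. A combination $\sum_S\lambda_S\delta_S$ with
$\lambda_S\ge0$ is the $\ell_1$ distance between the vectors
$(\lambda_S1_S(i))_S$. Our coefficients come from closed walks
$\omega=(\omega_0,\dots,\omega_r)$, where $\omega_r=\omega_0$ and $r\ge1$. Such
a walk has length $|\omega|=r$, range $\{\omega_1,\dots,\omega_r\}$, and
probability $P(\omega)=\prod_{t=1}^rP_{\omega_{t-1}\omega_t}$. For
$S\subsetneq V$, let
\[
 w(S)=\sum_{\omega\text{ with range }S}\frac{P(\omega)}{|\omega|}\ \ge0 .
\]
The following is a case of a classical identity for the random walk loop measure
\cite{Lawler,LeJan}.

\begin{lemma}\label{l:key}
The numbers $w(S)$ are finite, and for $i\ne j$,
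\[
 -\log Q_{ij}=\sum_{S:\ i\in S,\ j\notin S}w(S).
\]
\end{lemma}

Our main theorem strengthens that of \cite{BFMMOW}. In it, the chain
\emph{watched on} $U\subseteq V$ is the chain on $U$ with transition
probabilities $\prob_i[X_{\tau_U}=j]$.

\begin{theorem}\label{t:main}
For every irreducible chain on $V$ and every $\beta\ge1/2$, the following hold.
\begin{enumerate}
\item[(a)] The distance $d^\beta$ embeds isometrically in $\ell_1$. Explicitly,
\begin{equation}\label{e:cuts}
 d^\beta=\frac12\sum_{S\subsetneq V}w(S)\,\delta_S
 +\Bigl(\beta-\frac12\Bigr)\sum_{i\in V}\log\frac1{\phi_i}\;\delta_{\{i\}}.
\end{equation}
In particular it is a pseudo-metric, and it is a metric if $\beta>1/2$.
\item[(b)] There are points $y_1,\dots,y_n$ in the real hyperbolic space
$\mathbb H^{n-1}$ of curvature $-1$ such that
$d^\beta(i,j)=\log\cosh d_{\mathbb H}(y_i,y_j)$ for all $i,j$.
\item[(c)] For all $i,j,k,l\in V$,
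\begin{equation}\label{e:ptolemy}
 e^{d^\beta(i,j)+d^\beta(k,l)}\le
 e^{d^\beta(i,k)+d^\beta(j,l)}+e^{d^\beta(i,l)+d^\beta(j,k)}.
\end{equation}
\item[(d)] Let $U$ contain one state from each class of the relation $d(i,j)=0$.
The distance $d^{1/2}$ of the chain watched on $U$ is a metric, and it is
isometric to the metric quotient of $(V,d)$.
\end{enumerate}
\end{theorem}

Part (c) implies
\begin{equation}\label{e:gromov}
 d^\beta(i,j)+d^\beta(k,l)\le
 \max\{d^\beta(i,k)+d^\beta(j,l),\ d^\beta(i,l)+d^\beta(j,k)\}+\log2,
\end{equation}
that is, Gromov hyperbolicity with constant $\frac12\log2$. Neither this constant
nor the range $\beta\ge1/2$ can be improved (Section~\ref{s:examples}). Part (a)
has an immediate consequence for the similarity matrix.

\begin{corollary}\label{c:kernel}
For $\beta\ge1/2$ and $t>0$, there is a random partition of $V$ in which each
pair $i,j$ shares a block with probability $(\Ahp_{ij})^t$. Hence $\Ahp$ and all
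its positive entrywise powers are positive semidefinite.
\end{corollary}

\begin{proof}
Write \eqref{e:cuts} as $\sum_S\lambda_S\delta_S$. Select each $S$ independently
with probability $1-e^{-t\lambda_S}$, and put two states in the same block when
no selected set separates them. For $i$ and $j$ this has probability
$e^{-td^\beta(i,j)}$. The matrix recording which pairs share a block is positive
semidefinite, and so is its expectation.
\end{proof}

We next consider small distances. Given a cyclic order on a finite set, an
\emph{arc} is a nonempty proper subset of consecutive elements. A pseudo-metric
is \emph{circular decomposable}, or \emph{circular} for short, if for some cyclic
order it is a nonnegative combination of the $\delta_J$ with $J$ an arc.

\begin{theorem}\label{t:cyclic}
Let $U\subseteq V$ satisfy $d(i,j)<\log(4/3)$ for all $i,j\in U$.
\begin{enumerate}
\item[(a)] There is a cyclic order on $U$ in which distinct states $i,j,k$ occur
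in that order if and only if $\prob_i[\tau_j<\tau_k]>1/2$.
\item[(b)] There is a pseudo-metric $D$ on $U$, circular for this order, with
\[
 d(i,j)\le D(i,j)\le d(i,j)+512\,d(i,j)^2\qquad(i,j\in U).
\]
\end{enumerate}
\end{theorem}

The constants do not depend on the size of $U$. Examples in
Section~\ref{s:examples} show that the threshold $\log(4/3)$ is optimal for (a),
and that the exponent $2$ is optimal in (b), even if other orders are allowed.

These results identify the metrics that appear at the two extremes of scale. A
\emph{tree pseudo-metric} on $V$ is the path distance in a finite tree with
nonnegative edge lengths whose node set contains $V$.

\begin{theorem}\label{t:limits}
Fix $n$. Consider the finite limits $\rho=\lim_{r\to\infty}d_r/s_r$, where
$s_r>0$ and $d_r$ is the distance $d^{1/2}$ of an irreducible chain on $V$.
\begin{enumerate}
\item[(a)] The limits with $s_r\to0$ are exactly the circular pseudo-metrics.
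\item[(b)] The limits with $s_r\to\infty$ are exactly the tree pseudo-metrics.
\end{enumerate}
\end{theorem}

Finally, \eqref{e:cuts} can have exponentially many terms, and recognizing
$\ell_1$ metrics is NP-hard in general \cite{AvisDeza}. A short exact
decomposition can nevertheless be found from $P$.

\begin{theorem}\label{t:algorithm}
Given an irreducible $P$ and $\beta\ge1/2$, a deterministic algorithm writes
$d^\beta$ as a nonnegative combination of at most $\binom n2$ cuts $\delta_S$,
where each $S$ induces a strongly connected subgraph of the transition graph. It
uses $n^{O(1)}$ exact real arithmetic operations, comparisons, and logarithms.
\end{theorem}

\subsection{Relationship to other metrics and embedding results}
The closest work is \cite{BFMMOW}. Its proof of the metric axioms already covers
$\beta>1$, so the gain in Theorem~\ref{t:main} lies in the conclusions. Its
quotient merges each class into one state and can increase distances. The bound
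stated there for the increase between classes of sizes $a$ and $b$ is
$\frac12\log(ab)+c\log2$, where $c$ counts the classes that separate them.
Theorem~\ref{t:main}(d) avoids this loss by using a different standard
construction, the watched chain or stochastic complement \cite{Meyer}. The
diameter-zero case of Theorem~\ref{t:cyclic}(a) is in
\cite[Section~2.3]{BFMMOW}.

Up to one factor for each endpoint, $e^{d^\beta}$ is the commute time, whose
metric properties are discussed in \cite{ChebotarevDeza}. Doyle and Steiner
\cite{DoyleSteiner} proved that commute time is a squared Euclidean distance for
every finite irreducible chain. See \cite{KajiuraSato} for recent work on
generalized resistance metrics and negative type. Being both a metric and a
squared Euclidean distance does not imply embeddability in $\ell_1$, even with
bounded distortion \cite{KhotVishnoi}. Our proof of Theorem~\ref{t:main}(b)
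adapts the argument of Doyle and Steiner, replacing the Dirichlet form of $P$ by
that of a multiplicative reversibilization \cite{Fill}. Their theorem and the
Euclidean Ptolemy inequality give \eqref{e:ptolemy} with all exponents halved. In
the language of Nica and \v Spakula \cite{NicaSpakula}, that is strong
hyperbolicity with parameter $1$, whereas \eqref{e:ptolemy} gives the optimal
parameter $2$.

The loop measure, its determinant formula, and the device of rooting a loop at
its least state are standard; we follow Lawler \cite{Lawler} and Le~Jan
\cite{LeJan}. Theorem~\ref{t:main}(a) is a short consequence of that theory, but
we have not found it in the literature. Circular metrics coincide with Kalmanson
metrics \cite{ChepoiFichet}, and they include the boundary resistance metrics of
circular planar networks \cite{Forcey}. In Theorem~\ref{t:cyclic} no planarity is
assumed, and the order comes from the dynamics. The algorithm for
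Theorem~\ref{t:algorithm} alternates conditioning with reduction of the support,
an idea of Koller and Megiddo \cite{KollerMegiddo}. What we add is a way of
conditioning loops under which the required weights remain computable.

\subsection*{Outline}
Section~\ref{s:proofs} contains the proofs of Lemma~\ref{l:key} and
Theorems~\ref{t:main}, \ref{t:cyclic}, and~\ref{t:limits}.
Section~\ref{s:computation} gives the algorithm. Section~\ref{s:examples}
establishes the optimality claims, and Section~\ref{s:conclusion} lists what
remains open.

\section{Proofs and structural properties}\label{s:proofs}

For $T\subsetneq V$, let $P_T$ be the principal submatrix of $P$ indexed by $T$.
By irreducibility its spectral radius is less than $1$, so we may set
\[
 G_T=(I-P_T)^{-1},\qquad \Lambda(T)=-\log\det(I-P_T),\qquad
 \Lambda(\varnothing)=0.
\]
The entry $G_T(x,y)$ is the expected number of visits to $y$, counting time $0$,
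before the chain started at $x$ leaves $T$. Starting from $i$, the number of
visits to $i$ before $\tau_j$ is geometric, so
\begin{equation}\label{e:geometric}
 G_{V\setminus\{j\}}(i,i)=1/Q_{ij}.
\end{equation}

\subsection{Cut decomposition and isometric quotients}

\begin{proof}[Proof of Lemma~\ref{l:key}]
Grouping the closed walks in $T\subsetneq V$ by length gives
\begin{equation}\label{e:det}
 \sum_{S\subseteq T}w(S)=\sum_{r\ge1}\frac{\tr(P_T^r)}r=\Lambda(T)<\infty .
\end{equation}
Take $T=V\setminus\{j\}$. By \eqref{e:det} and Cramer's rule,
\[
 \sum_{S:\ i\in S,\ j\notin S}w(S)=\Lambda(T)-\Lambda(T\setminus\{i\})
 =\log\frac{\det(I-P_{T\setminus\{i\}})}{\det(I-P_T)}=\log G_T(i,i).
\]
Now apply \eqref{e:geometric}.
\end{proof}

\begin{lemma}\label{l:watch}
The chain watched on a nonempty set $U$ is irreducible. It has the same
probabilities $\prob_i[\tau_j<\tau_k]$, for $i,j,k\in U$, as the original chain,
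and its distance $d^{1/2}$ is the restriction of $d$ to $U$.
\end{lemma}

\begin{proof}
By the strong Markov property, the watched chain is obtained from $(X_t)$ by
deleting the terms outside $U$. It therefore visits every state of $U$, and the
order of the visits is unchanged. The case $k=i$ shows that $Q_{ij}$ is
preserved, and then so is $d(i,j)$ by \eqref{e:d}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}(a) and (d)]
Adding the identities of Lemma~\ref{l:key} for $(i,j)$ and $(j,i)$ gives
$2d(i,j)=\sum_Sw(S)\delta_S(i,j)$. With \eqref{e:d}, this is \eqref{e:cuts}. Since
$0<\phi_i<1$, all coefficients are nonnegative, and for $\beta>1/2$ every
singleton has a positive coefficient. This proves (a). Part (d) follows from
Lemma~\ref{l:watch}, because restricting a pseudo-metric to representatives of its
zero-distance classes gives its metric quotient.
\end{proof}

\subsection{Hyperbolic structure of the hitting probability metric}

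Let $H_{xy}=\E_x[\tau_y]$ for $x\ne y$, let $H_{xx}=0$, and let
$\kappa_{xy}=H_{xy}+H_{yx}$ be the commute time. The strong Markov property gives
$H_{xz}\le H_{xy}+H_{yz}$. The function $h_y(x)=H_{xy}$ satisfies
\begin{equation}\label{e:poisson}
 (I-P)h_y=\mathbf 1-e_y/\phi_y,
\end{equation}
where $e_y$ is a coordinate vector. Away from $y$ this follows by conditioning on
the first step, and the value at $y$ is then forced by $\phi^T(I-P)=0$. We collect
some standard consequences.

\begin{lemma}\label{l:green}
Fix $o\in V$, and put $g_{xy}=G_{V\setminus\{o\}}(x,y)/\phi_y$ for $x,y\ne o$.
Whenever $x,y,z$ are distinct states other than $o$,
\begin{enumerate}
\item[(i)] $g_{xx}=\kappa_{xo}=1/(\phi_xQ_{xo})$;
\item[(ii)] $\kappa_{xy}=g_{xx}+g_{yy}-g_{xy}-g_{yx}$;
\item[(iii)] $g_{xy}\le\min\{g_{xx},g_{yy}\}$;
\item[(iv)] $g_{xy}g_{yz}\le g_{xz}g_{yy}$.
\end{enumerate}
Each assertion requires only the states that appear in it.
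\end{lemma}

\begin{proof}
The function $f(x)=H_{xo}+H_{oy}-H_{xy}$ vanishes at $o$, and by
\eqref{e:poisson} it satisfies $(I-P)f=e_y/\phi_y$ on $V\setminus\{o\}$. Hence
\[
 g_{xy}=H_{xo}+H_{oy}-H_{xy}\qquad\text{for all }x,y\ne o.
\]
This and \eqref{e:geometric} give (i) and (ii). For (iii), note that
$g_{xx}-g_{xy}=H_{ox}+H_{xy}-H_{oy}\ge0$ and
$g_{yy}-g_{xy}=H_{xy}+H_{yo}-H_{xo}\ge0$. Finally, with
$p=\prob_x[\tau_y<\tau_o]$, the strong Markov property gives $g_{xy}=pg_{yy}$ and
$g_{xz}\ge pg_{yz}$, which prove (iv).
\end{proof}

By (i), we have
\begin{equation}\label{e:commute}
 e^{d^\beta(i,j)}=\frac{\kappa_{ij}}{\eta_i\eta_j}\quad(i\ne j),
 \qquad\text{where }\eta_i=\phi_i^{\beta-1}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:main}(b)]
Write $\langle f,f'\rangle_\phi=\sum_x\phi_xf(x)f'(x)$. By Jensen's inequality and
the invariance of $\phi$, the quadratic form
$\mathcal E(f)=\|f\|_\phi^2-\|Pf\|_\phi^2$ is nonnegative. For $i\ne j$, take
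$f=h_j-h_i$. Then $u=(I-P)f$ equals $e_i/\phi_i-e_j/\phi_j$, so
\[
 \mathcal E(h_j-h_i)=2\langle f,u\rangle_\phi-\|u\|_\phi^2
 =2\kappa_{ij}-\frac1{\phi_i}-\frac1{\phi_j}.
\]
These numbers are thus the squared distances between $n$ points of a Euclidean
space. As $\beta\ge1/2$, we have $\eta_i^2\le1/\phi_i$. Move the $i$th point by
$(1/\phi_i-\eta_i^2)^{1/2}$ in a new orthogonal direction, a different one for
each $i$. The resulting points $z_i$ satisfy
\[
 |z_i-z_j|^2=2\kappa_{ij}-\eta_i^2-\eta_j^2\qquad(i\ne j).
\]
Let $y_i=(z_i,\eta_i)$ in the upper half-space model. Its distance formula and
\eqref{e:commute} give, for $i\ne j$,
\[
 \cosh d_{\mathbb H}(y_i,y_j)
 =\frac{|z_i-z_j|^2+\eta_i^2+\eta_j^2}{2\eta_i\eta_j}=e^{d^\beta(i,j)}.
\]
Any $n$ points lie in a totally geodesic subspace of dimension at most $n-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}(c)]
If $i=j$ or $k=l$, then \eqref{e:ptolemy} follows from the triangle inequality. If
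$\{i,j\}$ meets $\{k,l\}$, the left side equals one of the terms on the right. For
four distinct states the factors $\eta$ in \eqref{e:commute} cancel, and it
remains to prove Ptolemy's inequality for $\kappa$. Call the states $o,x,y,z$.
Parts (i) and (ii) of Lemma~\ref{l:green} give
\begin{align*}
 &\kappa_{xy}\kappa_{zo}+\kappa_{yz}\kappa_{xo}-\kappa_{xz}\kappa_{yo}\\
 &\quad=2g_{xx}g_{zz}-g_{zz}(g_{xy}+g_{yx})-g_{xx}(g_{yz}+g_{zy})
        +g_{yy}(g_{xz}+g_{zx})\\
 &\quad=(g_{xx}-g_{xy})(g_{zz}-g_{yz})+(g_{xx}-g_{yx})(g_{zz}-g_{zy})\\
 &\qquad\quad+(g_{xz}g_{yy}-g_{xy}g_{yz})+(g_{zx}g_{yy}-g_{zy}g_{yx}).
\end{align*}
The first two terms are nonnegative by (iii), and the last two by (iv).
\end{proof}

\subsection{Structure theory of sets of small diameter}

We now prove Theorem~\ref{t:cyclic}. It is trivial for $|U|\le2$, and by
Lemma~\ref{l:watch} we may take $U=V$. The standing hypothesis of this subsection
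is therefore
\begin{equation}\label{e:small}
 Q_{ij}Q_{ji}>9/16\qquad\text{for all }i\ne j.
\end{equation}
For distinct states, we write $[i,j,k]$ when $\prob_i[\tau_j<\tau_k]>1/2$.

\subsubsection{The cyclic order}

\begin{lemma}\label{l:triple}
For distinct $i,j,k$, exactly one of $[i,j,k]$ and $[i,k,j]$ holds, and $[i,j,k]$
implies $[j,k,i]$.
\end{lemma}

\begin{proof}
Call the states $1,2,3$. We must show that the numbers
\[
 p_1=\prob_1[\tau_2<\tau_3],\qquad p_2=\prob_2[\tau_3<\tau_1],\qquad
 p_3=\prob_3[\tau_1<\tau_2]
\]
are all greater than $1/2$ or all less than $1/2$. If not, we can rotate the
labels so that $p_1\ge1/2\ge p_2$. Exchanging the labels $1$ and $2$ replaces
$(p_1,p_2,p_3)$ by $(1-p_2,1-p_1,1-p_3)$, so we may also assume $p_3\ge1/2$.

A walk from $2$ that reaches $1$ before $3$, and then $2$ before $3$, returns to
$2$ before $\tau_3$. Thus $Q_{23}\le1-(1-p_2)p_1$. Similarly,
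$Q_{32}\le1-p_3(1-p_1)$. It follows that
\[
 Q_{23}Q_{32}\le\frac{(2-p_1)(1+p_1)}4\le\frac9{16},
\]
contrary to \eqref{e:small}.
\end{proof}

\begin{lemma}\label{l:transitive}
For each $o$, the relation $[o,i,j]$ between $i$ and $j$ is a strict linear order
on $V\setminus\{o\}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{l:triple}, it suffices to exclude three states, labeled $1,2,3$, with
$[o,1,2]$, $[o,2,3]$, and $[o,3,1]$. Suppose they exist, and let $i,j$ range over
them. Put $F_{ij}=\prob_i[\tau_j<\tau_o]$. Lemma~\ref{l:triple} gives
$F_{12},F_{23},F_{31}>1/2$. Let $f_i=\sum_{j\ne i}F_{ij}$, and rotate the labels so
that $f_3$ is the least of the $f_i$.

Let $\nu_i$ be the probability that $i$ is the first of the three states reached
from $o$. Then $\nu_1\le\prob_o[\tau_1<\tau_3]<1/2$, and likewise $\nu_2<1/2$. The
sum $\sum_jQ_{oj}$ is the expected number of the three states seen during an
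excursion from $o$. Conditioning on the first one seen, we get
\[
 \sum_jQ_{oj}\le\sum_i\nu_i(1+f_i)\le1+\frac{f_1+f_2}2
 =1+\frac{F_{12}+F_{13}+F_{21}+F_{23}}2 .
\]
The strong Markov property also gives $1-Q_{io}\ge F_{ij}F_{ji}$ for $j\ne i$, so
\[
 Q_{1o}\le1-F_{12}F_{21},\qquad Q_{2o}\le1-F_{12}F_{21},\qquad
 Q_{3o}\le1-F_{13}/2 .
\]
Set $x=F_{12}$ and $y=F_{23}$. Since $F_{21}\ge F_{23}F_{31}\ge y/2$, adding these
bounds yields
\[
 \sum_j(Q_{oj}+Q_{jo})\le4+\frac{x+y}2-F_{21}\Bigl(2x-\frac12\Bigr)
 \le4+\frac x2+\frac{3y}4-xy\le\frac92 .
\]
For the last step, $x/2+3y/4-xy$ is affine in each variable, and its values at the
corners of $[1/2,1]^2$ are $3/8$, $1/2$, $3/8$, and $1/4$. However,
\eqref{e:small} gives $Q_{oj}+Q_{jo}\ge2\sqrt{Q_{oj}Q_{jo}}>3/2$ for each of the
three $j$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:cyclic}(a)]
Fix $o$, and list the states around a circle, starting at $o$ and continuing in
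the order of Lemma~\ref{l:transitive}. By Lemma~\ref{l:triple}, triples containing
$o$ have the required orientation. Let $i,j,k$ be other states, listed in this
order. Rotating $[o,j,k]$ and $[o,i,j]$ gives $[j,k,o]$ and $[j,o,i]$.
Lemma~\ref{l:transitive} with base point $j$ gives $[j,k,i]$, hence $[i,j,k]$.
Lemma~\ref{l:triple} settles the other arrangements of this triple.
\end{proof}

\subsubsection{Decomposition into arcs}

The next estimate lets a walk avoid a whole set of states at a cost that does not
depend on the size of the set.

\begin{lemma}\label{l:avoid}
Let $x\ne y$, and let $Z\subseteq V\setminus\{x,y\}$ be such that $[x,y,z]$ for all
$z\in Z$. Then $\prob_x[\tau_y<\tau_{Z\cup\{x\}}]>1/8$.
\end{lemma}

\begin{proof}
Call this probability $p$. For $z\in Z$ we have $[z,x,y]$, so
$\prob_z[\tau_y<\tau_x]<1/2$. Stopping at $\tau_{Z\cup\{x,y\}}$ shows that
$Q_{xy}\le p+(1-p)/2$. Since $Q_{xy}>9/16$, we obtain $p>1/8$.
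\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:cyclic}(b)]
For $\varnothing\ne S\subsetneq V$, call the maximal arcs contained in
$V\setminus S$ the \emph{gaps} of $S$. Define the circular pseudo-metric
\[
 D=\frac12\sum_{\varnothing\ne S\subsetneq V}w(S)\sum_{J\text{ a gap of }S}\delta_J .
\]
Fix $i\ne j$. Let $B$ consist of the states strictly between $i$ and $j$ in the
cyclic order, and $C$ of those strictly between $j$ and $i$. At $(i,j)$ the inner
sum equals $\delta_S(i,j)$, unless $i$ and $j$ lie in different gaps, in which case
it is $2$ while $\delta_S(i,j)=0$. That case occurs exactly when
$S\subseteq B\cup C$ and $S$ meets both $B$ and $C$. By \eqref{e:cuts} and
\eqref{e:det},
\[
 D(i,j)-d(i,j)=\Lambda(B\cup C)-\Lambda(B)-\Lambda(C)\ge0 .
\]
This vanishes if $B$ or $C$ is empty, so assume that neither is.

Let $K=G_BP_{BC}$ and $L=G_CP_{CB}$, where $P_{BC}$ and $P_{CB}$ are the
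off-diagonal blocks of $P_{B\cup C}$. Thus $K_{bc}$ is the probability that the
chain started at $b$ first leaves $B$ by entering $c$, and similarly for $L_{cb}$.
Factoring out the diagonal blocks of $I-P_{B\cup C}$ gives
\begin{equation}\label{e:schur}
 D(i,j)-d(i,j)=-\log\det(I-KL).
\end{equation}

We need two bounds on $K$. First, for $b\in B$, Lemma~\ref{l:avoid} with
$(x,y,Z)=(b,j,C)$ shows that $\prob_b[\tau_j<\tau_C]>1/8$. Every row sum of $K$ is
therefore at most $7/8$.

Second, let $k_c=\prob_i[X_{\tau_{V\setminus B}}=c]$ for $c\in C$. By
Lemma~\ref{l:avoid} with $(x,y,Z)=(i,b,C\cup\{j\})$, we have
$\prob_i[\tau_b<\tau_{V\setminus B}]>1/8$. Hence $k_c\ge K_{bc}/8$ for every
$b\in B$. From any $c\in C$ the chain reaches $i$ before $j$ with probability
greater than $1/2$, so $\frac12\sum_ck_c\le1-Q_{ij}$.

The same arguments apply to $L$, with $i$ and $j$ exchanged. Its row sums are at
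most $7/8$, and
\[
 \sum_{c}\max_{b}K_{bc}\le16(1-Q_{ij}),\qquad
 \sum_{b}\max_{c}L_{cb}\le16(1-Q_{ji}).
\]
For $r\ge1$, the $(c,b)$ entry of $(LK)^{r-1}L$ is at most
$(49/64)^{r-1}\max_{c'}L_{c'b}$. Consequently
\[
 \tr\bigl((KL)^r\bigr)=\sum_{b,c}K_{bc}\bigl((LK)^{r-1}L\bigr)_{cb}
 \le256\Bigl(\frac{49}{64}\Bigr)^{r-1}(1-Q_{ij})(1-Q_{ji}).
\]
The right side of \eqref{e:schur} equals $\sum_{r\ge1}\tr((KL)^r)/r$, and
$\sum_{r\ge1}(49/64)^{r-1}/r=\frac{64}{49}\log\frac{64}{15}<2$. Finally,
\[
 (1-Q_{ij})(1-Q_{ji})\le(-\log Q_{ij})(-\log Q_{ji})\le d(i,j)^2 .
\]
Together these give $D(i,j)-d(i,j)\le512\,d(i,j)^2$.
\end{proof}

\subsection{Limits at small and large scales}

\begin{proof}[Proof of Theorem~\ref{t:limits}(a)]
Suppose $d_r/s_r\to\rho$ and $s_r\to0$. Then $d_r=O(s_r)$, so for large $r$
Theorem~\ref{t:cyclic} gives circular pseudo-metrics $D_r=d_r+O(s_r^2)$. Thus
$D_r/s_r\to\rho$. The circular pseudo-metrics on $V$ form a finite union of
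finitely generated cones, which is closed, so $\rho$ is circular.

Conversely, label the states by residues modulo $n$ so that
$\rho=\sum\lambda_{ab}\delta_{J(a,b)}$ with $\lambda_{ab}\ge0$. Here
$J(a,b)=\{a,a+1,\dots,b\}$, and the sum is over pairs with $a\ne b+1$. For small
$s>0$, let the chain jump from $b$ to $a\ne b+1$ with probability
$2s\lambda_{ab}$, and otherwise step to $b+1$. This chain is irreducible.

Start it at $i$ and fix $j\ne i$. Without a jump it reaches $j$ before returning.
From any state it meets $\{i,j\}$ within $n$ ordinary steps, so the probability of
two or more jumps by time $\tau_{\{i,j\}}$ is $O(s^2)$. A single jump from $b$ to
$a$ produces $\tau_i<\tau_j$ exactly when $b\in\{i,\dots,j-1\}$ and
$a\in\{j+1,\dots,i\}$, that is, when $J(a,b)$ contains $i$ but not $j$. Therefore
\[
 1-Q_{ij}=2s\sum_{i\in J(a,b),\ j\notin J(a,b)}\lambda_{ab}+O(s^2),
\]
and \eqref{e:d} gives $d=s\rho+O(s^2)$.
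\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:limits}(b)]
If $s_r\to\infty$, dividing \eqref{e:gromov} by $s_r$ shows that
\[
 \rho(i,j)+\rho(k,l)\le\max\{\rho(i,k)+\rho(j,l),\ \rho(i,l)+\rho(j,k)\}
\]
for all $i,j,k,l$. A finite pseudo-metric with this property is a tree
pseudo-metric \cite{Buneman}.

Conversely, let $\rho$ come from a tree with $N$ nodes. Choose a root, let $h(v)$
be the distance from $v$ to the root, and let $u\wedge v$ be the last common
ancestor of $u$ and $v$. For $s>0$, give conductance $e^{2sh(v)}$ to each edge from
$v$ to a child, and to an added loop at $v$. The total conductance $c_v$ at $v$ and
the effective resistance $R_{uv}$, which is the sum of the reciprocal conductances
along the path, satisfy
\[
 1\le c_ve^{-2sh(v)}\le N,\qquad 1\le R_{uv}e^{2sh(u\wedge v)}\le N\quad(u\ne v).
\]
The random walk on a network has escape probabilities $Q_{uv}=1/(c_uR_{uv})$
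\cite[Section~1.3.4]{DoyleSnell}. Since $\rho(u,v)=h(u)+h(v)-2h(u\wedge v)$, we
get $0\le d(u,v)-s\rho(u,v)\le2\log N$. Watch this walk on $V$, apply
Lemma~\ref{l:watch}, and let $s\to\infty$.
\end{proof}

\section{Computational methods}\label{s:computation}

To prove Theorem~\ref{t:algorithm}, we reveal the states of a closed walk in order
of first appearance, and keep only a few partial histories at each stage.

An \emph{$m$-loop} is a closed walk $\omega$ that starts at its least state $m$.
Give it weight $P(\omega)/k(\omega)$, where $k(\omega)$ is its number of steps into
$m$. Among the $|\omega|$ cyclic shifts of any closed walk with least state $m$,
exactly $k(\omega)$ start at $m$. Averaging over shifts therefore shows that the
$(\min S)$-loops with range $S$ have total weight $w(S)$.

A \emph{history} is a sequence $\sigma=(x_1,\dots,x_r)$ of distinct states whose
least term is $m=x_1$. Write $S_q=\{x_1,\dots,x_q\}$. An $m$-loop \emph{follows}
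$\sigma$ if its first $r$ distinct states, in order, are $x_1,\dots,x_r$. For
$T\subsetneq V$, let $W(\sigma,T)$ be the total weight of the $m$-loops that follow
$\sigma$ and stay in $T$.

\begin{lemma}\label{l:history}
The number $W(\sigma,T)$ can be computed with $n^{O(1)}$ arithmetic operations,
comparisons, and logarithms.
\end{lemma}

\begin{proof}
It is zero unless $S_r\subseteq T$, and we may delete from $T$ the states less than
$m$. For $0\le t\le1$, let $P(t)$ be $P$ with column $m$ multiplied by $t$, and put
$G_S^{(t)}=(I-P(t)_S)^{-1}$. Split a loop at its first visits to $x_2,\dots,x_r$.
Since $1/k=\int_0^1t^{k-1}\,dt$, summing over the pieces gives
\[
 W(\sigma,T)=\int_0^1\frac{G_T^{(t)}(x_r,m)-1_{\{r=1\}}}{t}\,
 \prod_{q=1}^{r-1}\Bigl(\sum_{y\in S_q}G_{S_q}^{(t)}(x_q,y)P_{y,x_{q+1}}\Bigr)\,dt .
\]
The variable $t$ occurs in one column only. By Cramer's rule, all entries of
$G_S^{(t)}$ are affine functions of $t$ divided by the affine function
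$\det(I-P(t)_S)$, which is positive on $[0,1]$. Their coefficients are found by
linear algebra at $t=0$ and $t=1$. Moreover, $G_T^{(t)}(x_r,m)-1_{\{r=1\}}$ vanishes
at $t=0$, so the division by $t$ cancels.

The integrand is thus a product of $r$ quotients of affine functions, with known
real poles outside $[0,1]$. After equal poles are grouped, its partial fraction
expansion is found by solving a linear system of size $O(n)$. Each term is then
integrated with arithmetic operations and at most one logarithm.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:algorithm}]
Let $N=\binom n2$, and view functions of unordered pairs of distinct states as
vectors in $\R^N$. For a history $\sigma$, define
\[
 v_\sigma(i,j)=W(\sigma,V\setminus\{i\})+W(\sigma,V\setminus\{j\})
 -2W(\sigma,V\setminus\{i,j\}).
\]
This is the weight of the loops that follow $\sigma$ and visit exactly one of $i$
and $j$. Hence $v_\sigma=0$ if $r=n$, and \eqref{e:cuts} reads
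\begin{equation}\label{e:start}
 d^\beta=\frac12\sum_{m\in V}v_{(m)}
 +\Bigl(\beta-\frac12\Bigr)\sum_{i\in V}\log\frac1{\phi_i}\;\delta_{\{i\}}.
\end{equation}
A loop following $\sigma$ either has range $S_r$ or has a next new state, so for
$r<n$,
\begin{equation}\label{e:expand}
 v_\sigma=W(\sigma,S_r)\,\delta_{S_r}+\sum_{x>m,\ x\notin S_r}v_{(\sigma,x)} .
\end{equation}

Start from \eqref{e:start}. In each round, replace every $v_\sigma$ in the current
combination by \eqref{e:expand}, computing the new vectors and coefficients with
Lemma~\ref{l:history}, and discard zero terms. Then shorten the combination by
Carath\'eodory's procedure: while more than $N$ terms remain, find a linear
dependence among their vectors, and subtract a multiple of it that makes one
coefficient zero and leaves the others nonnegative.

The sum remains $d^\beta$. Each round handles $O(nN)$ terms and so has polynomial
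cost. After $n-1$ rounds every history has length $n$, and only cuts remain, at
most $N$ of them. Each surviving set is a singleton or has $W(\sigma,S_r)>0$. In
the second case it is the range of a closed walk of positive probability, so in
both cases it is strongly connected.
\end{proof}

\section{Examples}\label{s:examples}

The first example illustrates \eqref{e:cuts}, and the others prove the optimality
claims of the introduction.

\begin{enumerate}
\item \emph{Glued cycles.} Let two directed cycles, with node sets $S_1$ and $S_2$,
share a path and otherwise run through disjoint nonempty branches. Let the walk
choose each branch with probability $1/2$. The only proper ranges of positive
weight are $S_1$ and $S_2$, and $w(S_1)=w(S_2)=\sum_{k\ge1}2^{-k}/k=\log2$. Thus
$d=\frac12(\log2)(\delta_{S_1}+\delta_{S_2})$. This accounts for the three values
$0$, $\frac12\log2$, and $\log2$ computed in \cite{BFMMOW}.

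\item \emph{Directed cycles and the range of $\beta$.} On a directed cycle,
$Q_{ij}=1$ and $\phi_i=1/n$. Hence $d^\beta(i,j)=(2\beta-1)\log n$ for $i\ne j$,
which is negative when $\beta<1/2$.

\item \emph{Paths and the four-point inequality.} Simple random walk on the path
$0,1,\dots,6$ has $\kappa_{ij}=12|i-j|$. By \eqref{e:commute},
$d^\beta(0,3)+d^\beta(2,6)$ exceeds both $d^\beta(0,2)+d^\beta(3,6)$ and
$d^\beta(0,6)+d^\beta(2,3)$ by exactly $\log2$. Equality therefore holds in
\eqref{e:ptolemy} and \eqref{e:gromov} for every $\beta$, and \eqref{e:ptolemy}
fails for $c\,d^\beta$ whenever $c>1$.

\item \emph{The triangle and the threshold.} Simple random walk on a triangle has
$Q_{ij}=3/4$, so its diameter is $\log(4/3)$. For distinct states,
$\prob_i[\tau_j<\tau_k]=1/2$, and the conclusion of Theorem~\ref{t:cyclic}(a)
fails. It also fails without ties at diameters arbitrarily close to $\log(4/3)$:
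perturb the walk so that $P_{12}$, $P_{21}$, and $P_{31}$ slightly exceed $1/2$.

\item \emph{A cycle with omissions and the quadratic error.} Let a walker circle
through $1,\dots,5$, and let each arrival at $j$ go unrecorded with probability
$j\varepsilon$, independently. The recorded states form an irreducible chain with
$Q_{ij}=(1-j\varepsilon)/(1-ij\varepsilon^2)$. With
$a_i=-\frac12\log(1-i\varepsilon)$, we get
\[
 d(i,j)=a_i+a_j-ij\varepsilon^2+O(\varepsilon^4)\qquad(i\ne j),
\]
so all these distances have order $\varepsilon$. For $1<j<k<5$, the sum
$d(1,5)+d(j,k)$ exceeds the sums for the other two pairings by
$(k-1)(5-j)\varepsilon^2$ and $(j-1)(5-k)\varepsilon^2$, up to $O(\varepsilon^4)$.

In a circular pseudo-metric, the pairing of four points by crossing chords attains
the largest sum, because it does so for each arc cut. Suppose a circular $D$
satisfied $D=d+o(\varepsilon^2)$. For small $\varepsilon$, the chord $\{1,5\}$ would
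then cross each of $\{2,3\}$, $\{2,4\}$, and $\{3,4\}$. This is impossible, since
two of $2,3,4$ lie on the same side of it. The error in Theorem~\ref{t:cyclic}(b)
therefore cannot be made $o(d^2)$.
\end{enumerate}

\section{Conclusion}\label{s:conclusion}

For a finite irreducible chain and $\beta\ge1/2$, the hitting probability distance
is an explicit sum of cuts and satisfies a sharp four-point inequality. For
$\beta=1/2$ and a fixed number of states, we have also determined its limits at
small and large scales. We have not characterized the distances that occur at a
fixed intermediate scale, and the constant $512$ has not been optimized. Our
algorithm is stated for exact real arithmetic. It would be useful to have a
numerically stable version whose cost is close to the $O(n^3)$ operations used in
\cite{BFMMOW} to compute the distances themselves.

\end{document}
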